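\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathbb I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\sO}{\mathsf O}
\newcommand{\tr}{\operatorname{\mathsf{tr}}}
\newcommand{\Tr}{\operatorname{\mathsf{Tr}}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Risk}{\mathsf{Risk}}
\newcommand{\op}{\operatorname{op}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{conj}[thm]{Conjecture}
\newtheorem{DEF}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

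\title{Optimal Error Exponents of Efficient Tests in Gaussian Contextual Multi-Layer Models, under a Hidden-Direction Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast the two error probabilities of a polynomial-time test can decay in the Gaussian contextual multi-layer model. The data are a spiked covariate matrix and a fixed number of spiked Wigner matrices, with i.i.d.\ finitely supported label vectors. We construct a statistic from a bounded number of eigendecompositions. Assuming a version of the conjectured hardness of non-Gaussian component analysis with linearly many samples, we prove that thresholding this statistic attains, up to an arbitrarily small loss, every pair of error exponents attainable in polynomial time.

For sign-symmetric binary labels with nonsingular covariance, we determine under the same assumption the best missed-detection exponent of an efficient test of vanishing level. We prove unconditionally that the likelihood ratio test exceeds this value whenever the threshold condition of Gong, Huang and Li \cite{GHL26} holds. The conjecture therefore implies a statistical--computational gap in this whole region. For one layer of strength $\theta>1$, the efficient exponent is $\theta^2/4-\theta+3/4+\frac12\log\theta$, while the false-alarm exponent has no gap.
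\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

When several networks and a table of covariates are recorded on the same $n$ subjects, a first question is whether they carry any community structure. For two balanced communities, the signal strength needed to find it is known precisely. One network with covariates was treated in \cite{DSMM18,LS23}, and several networks of large degree in \cite{MN23,YLS24}. Gong, Huang and Li \cite{GHL26} settled the case of bounded-degree networks whose labels are noisy copies of a common labeling. They reach the threshold in polynomial time, so its location shows no statistical--computational gap.

A threshold only tells us when the errors of a test can be made to vanish. Above it, the classical way to compare tests is through the exponential rates of their errors \cite{Hoe65}. The Neyman--Pearson lemma says that the likelihood ratio gives the best rates. Here the likelihood ratio is the partition function of a spin glass, and the rates depend on its values on exponentially rare inputs. This raises two questions. Which statistic replaces the likelihood ratio when the test must run in polynomial time? And is anything lost?

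We answer both questions for the Gaussian form of the model, which is the form used to study large degrees in \cite{MN23,YLS24}. Our lower bounds are reductions from a hidden-direction problem whose hardness we assume (Conjecture~\ref{conj}).
\begin{itemize}
\item Under this conjecture we prove a computational Neyman--Pearson lemma at the exponential scale. One explicit statistic is optimal, up to any prescribed loss in the exponents, along the whole tradeoff curve and for every finitely supported prior.
\item Under the same conjecture, efficient tests are exponentially less reliable than the likelihood ratio test for the label prior of \cite{GHL26} with correlation $0<\rho<1$, everywhere above the threshold found there.
\end{itemize}

\subsection{Gaussian contextual multi-layer models and main results}\label{subsec:main}

\begin{DEF}[Gaussian contextual multi-layer model]\label{def:model}
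Fix $L\ge0$, $\gamma>0$, $\mu,\theta_1,\ldots,\theta_L\ge0$, and a finitely supported law $\pi$ on $\{\pm1\}\times[-1,1]^L$. Put $r=L+1$ and $p=\lfloor n/\gamma\rfloor$. Let $\bm X\in\R^{n\times r}$ have i.i.d.\ rows with law $\pi$, and denote its columns by $\bm x_0,\ldots,\bm x_L$. Under $\Pb$ we observe $\bm D=(\bm Y,\bm G_1,\ldots,\bm G_L)$, where
\[
\bm Y=\sqrt{\mu/n}\,\bm x_0\bm u^\top+\bm Z,\qquad \bm G_\ell=\frac{\theta_\ell}{n}\bm x_\ell\bm x_\ell^\top+\bm W_\ell .
\]
Here $\bm u\in\R^p$ and $\bm Z\in\R^{n\times p}$ are standard Gaussian, the $\bm W_\ell$ are GOE matrices with off-diagonal variance $1/n$, and all of these and $\bm X$ are independent. Under $\Qb$ we observe $(\bm Z,\bm W_1,\ldots,\bm W_L)$. If $\mu=0$, we may omit coordinate $0$ and take $r=L$.
\end{DEF}

After rescaling, this includes the spiked Wigner model with any finitely supported prior. The \emph{single-layer model}, also called $\mathbb Z_2$-synchronization, has $\mu=0$, $r=L=1$ and uniform $\pm1$ labels.

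\begin{DEF}\label{def:efficient}
A test $\cA$ outputs $1$ for the alternative and $0$ for the null. It is \emph{efficient} if it is computed by a randomized algorithm with polynomially many operations and polynomially many real numbers of advice depending only on $n$. The operations are exact arithmetic, comparisons, logarithms, symmetric eigendecompositions and Gaussian draws. For $\tau\in\R$, the weighted risk of $\cA$ is
\[
\Risk_\tau(\cA)=\Pb(\cA=0)+e^{n\tau}\,\Qb(\cA=1).
\]
\end{DEF}

Our assumption is that linearly many samples do not suffice to detect efficiently a hidden direction that leaves the first two moments unchanged.

\begin{conj}[Hidden direction]\label{conj}
Fix $r,J\ge1$, $\sigma,\delta>0$, and finitely supported laws $\nu_1,\ldots,\nu_J$ on $\R^r$. Let $m_j$ be the mean of $\nu_j$, let $S_j=\operatorname{Cov}(\nu_j)+\sigma^2\Id$, and put $N=\lceil\delta n\rceil$. We observe $J$ groups of $n$ matrices in $\R^{r\times N}$. Under the null, all columns of all matrices are independent, with law $\mathcal N(0,S_j)$ in group $j$. Under the alternative, one uniform unit vector $u\in\R^N$ is drawn, and each matrix $A$ of group $j$ is replaced by
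\[
A(\Id-uu^\top)+(\xi-m_j+\sigma z)u^\top,
\]
with fresh $\xi\sim\nu_j$ and $z\sim\mathcal N(0,\Id_r)$. Then the sum of the two errors of any efficient test has positive limit inferior.
\end{conj}

Our main result is the following.

\begin{thm}\label{thm:NP}
Fix a model as in Definition~\ref{def:model} and constants $\epsilon,R>0$. For suitable constants in Algorithm~\ref{alg}, its output $\mathcal T(\bm D)$ has the following property. If Conjecture~\ref{conj} holds, then for every efficient test $\cA$, all large $n$ and all $\tau\in\R$,
\begin{equation}\label{eq:NP}
\Risk_\tau\big(\mathbf 1\{\mathcal T>\tau\}\big)\le e^{\epsilon n}\,\Risk_\tau(\cA)+e^{-Rn}.
\end{equation}
In particular, if $\Qb(\cA=1)\le e^{-\alpha n}$ and $\Pb(\cA=0)\le e^{-\beta n}$ with $\beta\le R$, then
\[
\Qb(\mathcal T>\alpha-\beta)\le3e^{-(\alpha-\epsilon)n},\qquad \Pb(\mathcal T\le\alpha-\beta)\le3e^{-(\beta-\epsilon)n}.
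\]
The algorithm uses $O_{\epsilon,R}(1)$ eigendecompositions, $O_{\epsilon,R}(n^3)$ other operations and no advice.
\end{thm}

We next consider the ends of the tradeoff curve. Let $\beta_{\rm stat}$ be the supremum of $\liminf-\frac1n\log\Pb(\cA=0)$ over tests with $\Qb(\cA=1)\to0$. Let $\alpha_{\rm stat}$ be the supremum of $\liminf-\frac1n\log\Qb(\cA=1)$ over tests with $\Pb(\cA=0)\to0$. Define $\beta_{\rm poly}$ and $\alpha_{\rm poly}$ in the same way using only efficient tests. Write $\Sigma_\nu=\E_{\xi\sim\nu}[\xi\xi^\top]$ and, with $\odot$ the entrywise product,
\[
\mathbf P=\diag(\mu^2/\gamma,\theta_1^2,\ldots,\theta_L^2)\,(\Sigma_\pi\odot\Sigma_\pi).
\]

\begin{thm}\label{thm:gap}
Suppose that $\pi$ is supported on $\{\pm1\}^r$, is invariant under $\xi\mapsto-\xi$, and has $\Sigma_\pi\succ0$. Let $\bar\beta$ be the value of the finite-dimensional variational problem \eqref{eq:betabar}.
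\begin{enumerate}
\item[(1)] We have $\beta_{\rm poly}\ge\bar\beta$. Equality holds if Conjecture~\ref{conj} holds for $J=1$.
\item[(2)] If $\lambda_{\max}(\mathbf P)>1$, then $\beta_{\rm stat}>\bar\beta$.
\item[(3)] In the single-layer model with $\theta=\theta_1>1$,
\[
\bar\beta=\frac{\theta^2}4-\theta+\frac34+\frac12\log\theta,\qquad \alpha_{\rm poly}=\alpha_{\rm stat}=\frac14\int_0^{\theta^2}q(t)^2\,dt,
\]
where $q(t)$ is the largest solution of $q=\E\tanh(tq+\sqrt{tq}\,Z)$ with $Z\sim\mathcal N(0,1)$.
\end{enumerate}
Only the equality in (1) uses the conjecture.
\end{thm}

\begin{remark}
In the prior of \cite{GHL26}, $\xi_0$ is uniform and $\xi_\ell=\xi_0z_\ell$, where the $z_\ell$ are independent signs of mean $\rho\in(0,1)$. The matrix $\mathbf P$ is then the one in that paper, with $\theta_\ell^2$ as the Kesten--Stigum parameter of layer $\ell$. Since $\Sigma_\pi\odot\Sigma_\pi$ is diagonal plus rank one, $\lambda_{\max}(\mathbf P)>1$ holds exactly when some $\theta_\ell>1$, or when all $\theta_\ell\le1$ and
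\[
\frac{\mu^2}\gamma+\sum_{\ell=1}^L\frac{\rho^4\theta_\ell^2}{1-(1-\rho^4)\theta_\ell^2}>1 .
\]
This is their condition $F>1$. Our theorems concern Gaussian layers. We make no claim about exponents for bounded-degree graphs.
\end{remark}

\begin{remark}
For $J=r=1$, Conjecture~\ref{conj} concerns non-Gaussian component analysis with a Gaussian mixture in the hidden direction \cite{DKS17}. The single-layer gap needs only a symmetric two-component mixture, where efficient algorithms are believed to need about $N^2$ samples \cite{DDW21,MaoW25}. The constant noise $\sigma$ excludes the known lattice attacks \cite{ZSWB22}.

The version with general $J$ and $r$ is our extension, and the usual low-degree calculation supports it. After whitening, the likelihood ratio of one sample given $u$ is square integrable and has no Hermite terms of degree one or two. For $3\le m\le n$, the degree-$m$ part of the full likelihood ratio thus has squared norm at most $(Cn/m)^{m/3}(m/N)^{m/2}$. These terms sum to $o(1)$ over $m\le cn$ for a small constant $c$. The conjecture involves no sharp threshold, so the constants in Theorem~\ref{thm:gap} come from the reduction.
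\end{remark}

\subsection{Discussions and other related works}\label{subsec:related}

{\bf Error rates of efficient tests.} Below the spectral threshold of the spiked Wigner model, Moitra and Wein \cite{MoiW25} showed that a linear spectral statistic gives the best efficient tradeoff, assuming a strengthened low-degree conjecture. Nagda and Wein \cite{NW26} derived this from the hardness of strong detection, through a computational Neyman--Pearson lemma. These results concern errors of constant order. Above the threshold, exponents for tests based on the top eigenvalue follow from large deviation principles \cite{Mai07,BDMN11}, and the achievability of $\bar\beta$ in the single-layer model is essentially contained in \cite{Mai07}. We know of no earlier result that identifies an exponent-optimal test among all efficient tests in these models.

\medskip\noindent{\bf Quiet planting.} Bandeira, Kunisky and Wein \cite{BKW20} hid a Boolean vector near the top eigenspace of a GOE matrix, giving conditional hardness of certifying bounds on the Sherrington--Kirkpatrick energy. Our reduction builds on their idea. The planted model itself produces such inputs with exponentially small probability, and an efficient test misses them. We compute this probability. We also extend the planting to a prescribed bounded covariance on every orbit of a group of block rotations.

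\medskip\noindent{\bf Free energies and partition refinement.} Our statistic is a free energy of Thouless--Anderson--Palmer type \cite{TAP77}, in a log-determinant form close to those of \cite{OW05,WJ06}. Geometric upper bounds by such functionals appear in \cite{Bel22}. We evaluate it along a short sequence of partitions, chosen as in the energy-increment proof of weak regularity \cite{FK99}. The key point is that the law of the data stays invariant under the rotations that fix everything the algorithm has found. The upper and lower bounds can then be compared one orbit at a time.

\medskip\noindent{\bf Open problems.} Theorem~\ref{thm:NP} identifies the optimal test, but we have no closed formula for the interior of the tradeoff curve. The constant in the running time grows very rapidly as $\epsilon\to0$, so a practical version would be valuable. Bounded-degree graphs lack rotation invariance and will need a different method.

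\subsection{Notation and paper organization}\label{subsec:notation}

We identify $\R^{n\times r}$ with $\R^n\otimes\R^r$. An $n\times n$ matrix acts on the first factor, and an $r\times r$ matrix on the second. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean (or Frobenius) inner product and norm, and $\Pi_V$ for the orthogonal projection onto $V$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$, and $A_+$ is the positive part of a symmetric matrix. The density of $\mathcal N(0,K)$ is $\varphi_K$, and its entropy is $h(K)=\frac12\log\det(2\pi eK)$.

For $A,A'\succeq0$ we have $\|A^{1/2}-A'^{1/2}\|_{\op}\le\|A-A'\|_{\op}^{1/2}$ \cite[Theorem X.1.1]{Bha97}. Hence, if $A=O(A^\top A)^{1/2}$ and $A'=O'(A'^\top A')^{1/2}$ are polar decompositions and $g$ is orthogonal with $gO'=O$, then
\begin{equation}\label{eq:polar}
\|A-gA'\|_{\op}\le\|A^\top A-A'^\top A'\|_{\op}^{1/2}.
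\end{equation}

Constants in $O(\cdot)$ depend only on the model and on a norm bound $B$ introduced below. In particular, they do not depend on the accuracy parameter $\sigma$ or on the number of blocks. Terms $o(\cdot)$ may depend on all fixed constants.

Section~\ref{sec:lower} gives the reduction. Section~\ref{sec:alg} describes the test, and Section~\ref{sec:analysis} analyzes it and proves Theorem~\ref{thm:NP}. Section~\ref{sec:gap} proves Theorem~\ref{thm:gap}. Four technical lemmas are proved in the appendices.

\section{Computational lower bound}\label{sec:lower}

Put $b=\mu/(1+\mu)$, $M_0=\frac bn\bm Y\bm Y^\top$, $M_\ell=\theta_\ell\bm G_\ell$, and $M=\sum_\ell M_\ell\otimes e_\ell e_\ell^\top$. Let $\nu_{\bm X}$ be the empirical law of the rows of $\bm X$. Gaussian integration gives the likelihood ratio $\cL(\bm D)=\sum_{\bm X}\pi^{\otimes n}(\bm X)\cL(\bm X;\bm D)$, where
\begin{gather*}
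\cL(\bm X;\bm D)=\exp\big\{\tfrac12\langle\bm X,M\bm X\rangle-n\,c(\nu_{\bm X})\big\},\\
c(\nu)=\frac p{2n}\log(1+\mu)+\sum_{\ell\ge1}\frac{\theta_\ell^2}4\big(\E_\nu\xi_\ell^2\big)^2 .
\end{gather*}
An orthogonal matrix $g\in\sO(n)$ acts by $g\bm D=(g\bm Y,g\bm G_1g^\top,\ldots,g\bm G_Lg^\top)$. This action preserves $\Qb$ and replaces $M$ by $gMg^\top$.

\subsection{The free energy of a frame}

\begin{DEF}\label{def:frame}
A \emph{frame} $(\cP,E)$ consists of an ordered partition $\cP=(I_1,\ldots,I_J)$ of $[n]$ and a subspace $E\subset\R^n$. The block sizes $n_j=|I_j|$ differ by at most one. The subspace contains every $\mathbf 1_{I_j}$ and is invariant under the coordinate projections $\Pi_j$ onto the blocks. Define
\begin{align*}
\sO(\cP,E)&=\{g\in\sO(n): g\Pi_j=\Pi_jg\text{ for all }j,\ gv=v\text{ for all }v\in E\},\\
\mathfrak A_\cP&=\Big\{\sum_j\Pi_j\otimes\Lambda_j:\ \Lambda_j\in\R^{r\times r}\text{ symmetric}\Big\}.
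\end{align*}
\end{DEF}
The group $\sO(\cP,E)$ is the product of the orthogonal groups of the spaces $F_j=\R^{I_j}\cap E^\perp$. It commutes with $\mathfrak A_\cP$. We write $\E_g$ for its Haar average.

Fix $B\ge1$, $\sigma\in(0,\frac12)$, $C\ge2r+2$, and a finite set $\mathfrak N$ of laws on the support of $\pi$. A \emph{profile} is a tuple $\bm\nu=(\nu_1,\ldots,\nu_J)\in\mathfrak N^J$. Given a profile, let $\bm m\in\R^{n\times r}$ have the mean of $\nu_j$ in each row $i\in I_j$. Put
\[
\bar\nu=\sum_j\frac{n_j}n\nu_j,\qquad S_j=\operatorname{Cov}(\nu_j)+\sigma^2\Id,\qquad S=\sum_j\Pi_j\otimes S_j .
\]
Then $\sigma^2\Id\preceq S\preceq(r+1)\Id$ and $\tr S\le2rn$. Call $K$ \emph{feasible} if $0\prec K\preceq C\Id$ and $\langle K,\Lambda\rangle=\langle S,\Lambda\rangle$ for all $\Lambda\in\mathfrak A_\cP$. Define
\begin{align}
\Gamma_\cP(M,S)&=\max_{K\text{ feasible}}\ \frac1{2n}\big\{\langle M,K\rangle+\log\det K-\log\det S\big\},\label{eq:Gamma}\\
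\Psi_\cP(\bm D)&=\max_{\bm\nu}\Big\{\frac{\langle\bm m,M\bm m\rangle}{2n}+\Gamma_\cP(M,S)-\sum_j\frac{n_j}n\KL(\nu_j\|\pi)-c(\bar\nu)\Big\}.\label{eq:Psi}
\end{align}
The function $\Psi_\cP$ is invariant under $\sO(\cP,E)$. The next proposition says that, for efficient tests, an orbit behaves as though the likelihood ratio were at least about $e^{n\Psi_\cP}$ everywhere on it. We identify a randomized test with its probability of outputting $1$.

\begin{proposition}\label{prop:lower}
Assume Conjecture~\ref{conj} for the profiles in $\mathfrak N^J$. Fix $d$ and an efficient test $\cA$. There is $c_0>0$ such that for all large $n$, all frames with $J$ blocks and $\dim E\le d$, and all $\bm D$ with $\|M\|_{\op}\le B$,
\begin{equation}\label{eq:orbit}
\E_g\,\cA(g\bm D)+e^{-n\Psi_\cP(\bm D)+O(\sigma)n}\,\E_g\big[(1-\cA(g\bm D))\,\cL(g\bm D)\big]\ge c_0 .
\end{equation}
\end{proposition}

\subsection{Planting inside an orbit}

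Fix the frame and $\bm D$, and let $(\bm\nu,K)$ attain the maxima in \eqref{eq:Gamma} and \eqref{eq:Psi}. These objects are the advice of the reduction.

Take an instance of the hidden-direction problem for $\nu_1,\ldots,\nu_J$. Assign a different matrix of group $j$ to each $i\in I_j$. Stacking the $k$-th columns gives $\bm a^k\in\R^{n\times r}$ for $k\le N$. Under the null, the $\bm a^k$ are i.i.d.\ $\mathcal N(0,S)$. Under the alternative,
\[
\bm a:=\sum_ku_k\bm a^k=\bm X-\bm m+\sigma\bm z,
\]
where $\bm z$ is standard Gaussian and $\bm X$ has independent rows, with law $\nu_j$ in $I_j$. We write $\bm\nu(\bm X)$ for the mass function of $\bm X$.

The reduction draws $\bm w^1,\ldots,\bm w^N$ i.i.d.\ from $\mathcal N(0,K)$ and forms the $n\times rN$ matrices
\[
A_j=\Pi_{F_j}[\bm a^1\cdots\bm a^N],\qquad A_j'=\Pi_{F_j}[\bm w^1\cdots\bm w^N].
\]
For small $\delta$ these have full column rank almost surely. Let $O_j,O_j'$ be their polar factors. The reduction draws $g$ uniformly from $\{g\in\sO(\cP,E):gO_j'=O_j\text{ for all }j\}$ and runs $\cA$ on $g\bm D$.

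Under the null, the law of $(\bm a^k)_k$ is invariant under $\sO(\cP,E)$. Hence $g$ is Haar distributed and independent of $(\bm w^k)_k$. The false-alarm probability of the reduction is therefore $\E_g\cA(g\bm D)$.

To study the alternative, put $\bm w=\sum_ku_k\bm w^k$, which has law $\mathcal N(0,K)$. The following lemma is proved in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:match}
If $\delta$ is small enough in terms of $r,J,C,\sigma$, then under the alternative $\|\bm a-g\bm w\|\le\sigma^2\sqrt n$ with probability $1-o(1)$, uniformly in the advice.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
By Lemma~\ref{lem:match} and Chebyshev's inequality, the following hold under the alternative with probability $1-o(1)$, uniformly in the advice:
\begin{enumerate}
\item[(a)] $\|\bm a-g\bm w\|\le\sigma^2\sqrt n$ and $\|\bm a-\bm X+\bm m\|\le2\sigma\sqrt{rn}$;
\item[(b)] $\varphi_S(\bm a)\ge e^{-h(S)-\sigma n}$ and $\varphi_K(\bm w)\le e^{-h(K)+\sigma n}$;
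\item[(c)] $\langle\bm m+\bm w,M(\bm m+\bm w)\rangle\ge\langle\bm m,M\bm m\rangle+\langle M,K\rangle-\sigma n$;
\item[(d)] $\log\frac{\bm\nu(\bm X)}{\pi^{\otimes n}(\bm X)}\le\sum_jn_j\KL(\nu_j\|\pi)+\sigma n$ and $c(\nu_{\bm X})\le c(\bar\nu)+\sigma$.
\end{enumerate}
For (b), note that $\bm a$ has independent centered rows and covariance $S$. Call this event $\mathcal E$. Since $g\bm m=\bm m$, (a) gives $\|g^{-1}\bm X-\bm m-\bm w\|=O(\sigma)\sqrt n$. Also $n\Gamma_\cP=\frac12\langle M,K\rangle+h(K)-h(S)$. Thus (c) and (d) imply that on $\mathcal E$,
\begin{equation}\label{eq:energy}
\frac{\pi^{\otimes n}(\bm X)}{\bm\nu(\bm X)}\,\cL(\bm X;g\bm D)\ge\exp\{n\Psi_\cP+h(S)-h(K)-O(\sigma)n\}.
\end{equation}

We next bound the density of $g$ given $\bm X$. Consider the reference experiment in which $u$, $\bm X\sim\bm\nu$ and a null instance are independent. The alternative has density $\varphi_{\sigma^2\Id}(\bm a-\bm X+\bm m)/\varphi_S(\bm a)$ with respect to it. By (a) and (b), this density is at most
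\[
e^{h(S)+O(\sigma)n}\,\varphi_{\sigma^2\Id}(g\bm w-\bm X+\bm m)\qquad\text{on }\mathcal E.
\]
In the reference experiment, $\bm X$, $g$ and $\bm w$ are independent and $g$ is Haar. Integrate over $\bm w$, using the bound on $\varphi_K$ in (b) and $\int\varphi_{\sigma^2\Id}=1$. For every $f\ge0$ this gives
\begin{equation}\label{eq:density}
\E_{\rm alt}\big[f(\bm X,g)\mathbf 1_{\mathcal E}\big]\le e^{h(S)-h(K)+O(\sigma)n}\sum_{\bm X}\bm\nu(\bm X)\,\E_gf(\bm X,g).
\end{equation}
Take $f$ to be $1-\cA(g\bm D)$ times the left side of \eqref{eq:energy}. The entropies cancel, and the reduction misses the alternative with probability at most
\[
e^{-n\Psi_\cP+O(\sigma)n}\,\E_g\big[(1-\cA(g\bm D))\cL(g\bm D)\big]+o(1).
\]
So the left side of \eqref{eq:orbit} bounds the total error of the reduction, up to $o(1)$. If no $c_0$ existed, it would tend to zero along some subsequence of $n$, frames and data. There are finitely many profiles, so we could take the profile constant along a further subsequence. This contradicts Conjecture~\ref{conj}.
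\end{proof}

\section{Efficient tests based on refining partitions}\label{sec:alg}

The cap $K\preceq C\Id$ made the planting possible. It also prevents \eqref{eq:Gamma} from using isolated eigenvectors of $M$. Our test finds such directions and builds them into the next partition.

\subsection{The dual problem and its outliers}

Put $f_C(a)=\max_{0<y\le C}(\log y-ay)$ and $H=2J\sigma^{-2}(1+2r(4B+1))$. The next two lemmas are proved in Appendix~\ref{app:B}.

\begin{lemma}\label{lem:dual}
Let $\|M\|_{\op}\le B$ and $n\ge J$. Then
\begin{equation}\label{eq:dual}
\Gamma_\cP(M,S)=\min_{\Lambda\in\mathfrak A_\cP}\frac1{2n}\big\{\langle\Lambda,S\rangle+\tr f_C(\Lambda-M)-\log\det S\big\}.
\end{equation}
An optimal pair $(K,\Lambda)$ satisfies $-2B\Id\preceq\Lambda\preceq H\Id$ and
\[
K^{-1}=\Lambda-\widetilde M,\qquad\text{where }\ \widetilde M=M-(M-\Lambda+C^{-1}\Id)_+,\quad\|\widetilde M\|_{\op}\le4B+1 .
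\]
At most $2rn/C$ eigenvalues of $M-\Lambda$ are nonnegative, and
\begin{equation}\label{eq:value}
\langle\Lambda,S\rangle-nr-\log\det(\Lambda-\widetilde M)-\log\det S\le2n\,\Gamma_\cP(M,S).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:edge}
Suppose $\Qb(\|M\|_{\op}\le B)\to1$. For all $J,\sigma,R'$ there are an integer $k$ and $\delta_0>0$ with the following property. For a partition $\cP$ as in Definition~\ref{def:frame}, let $\mathcal G_\cP$ be the event that
\begin{equation}\label{eq:edge}
\lambda_k(M-\Lambda)\le\lambda_{\lceil\delta_0n\rceil}(M-\Lambda)+\sigma\quad\text{for all }\Lambda\in\mathfrak A_\cP\text{ with }\|\Lambda\|_{\op}\le H .
\end{equation}
For large $n$, the $\Qb$-probability that $\|M\|_{\op}\le B$ and $\mathcal G_\cP$ fails for some $\cP$ with $J$ blocks is at most $e^{-R'n}$. If $J=1$, then \eqref{eq:edge} also holds with $k$ replaced by $1$, with $\Qb$-probability $1-o(1)$.
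\end{lemma}

\subsection{The detection statistic and theoretical guarantees}

We choose the constants in the following order. For small $a>0$ we have $\E_\Qb\cL^{1+a}\le\max_{\bm X}\E_\Qb\cL(\bm X;\bm D)^{1+a}\le e^{c'n}$, where $c'$ depends only on the model. By H\"older's inequality there is $R'$ such that every event of $\Qb$-probability at most $e^{-(R'-1)n}$ has $\Pb$-probability at most $e^{-Rn}$. Choose $B\ge1$ with $\Qb(\|M\|_{\op}>B)\le e^{-R'n}$ for large $n$.

Next take $\sigma$ small and put $T=\lceil r/\sigma^2\rceil$. Choose $\mathfrak N$ so that every law on the support of $\pi$ is within total variation $\sigma^2$ of a member of $\mathfrak N$ whose value of $\KL(\cdot\|\pi)$ differs from its own by at most $\sigma$.

In a round with $J$ blocks, take $k,\delta_0$ from Lemma~\ref{lem:edge} and put $C=\max\{2r+2,\,3r/\delta_0,\,1/\sigma\}$. Let $\mathcal K$ be a finite net of the tuples $(\Lambda_j)_{j\le J}$ with $\max_j\|\Lambda_j\|_{\op}\le H$, of mesh $\sigma^2/(r(B+H+C))$. We regard it as a subset of $\mathfrak A_\cP$.

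\begin{algorithm}[ht]
\caption{Detection by partition refinement}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} the data $\bm D$. Set $\cP_0=([n])$ and $E_0=\operatorname{span}(\mathbf 1)$.
\FOR{$t=0,\ldots,T-1$}
\STATE Compute $\widehat\Psi_t$ from \eqref{eq:Psi} and \eqref{eq:dual} for $\cP_t$, with the minimum restricted to $\mathcal K$.
\STATE For $\Lambda\in\mathcal K$, let $U_\Lambda\subset\R^{n\times r}$ be spanned by the eigenvectors of $M-\Lambda$ with eigenvalue strictly above $\lambda_k(M-\Lambda)$.
\STATE Let $V_t\subset\R^n$ be spanned by $E_t$, all vectors $M_\ell\mathbf 1_{I_j}$, and all columns of elements of the spaces $U_\Lambda$. Let $d_t$ be a deterministic upper bound on $\dim V_t$.
\STATE Apply Gram--Schmidt to the columns of $\Pi_{V_t}$ and pad with zero vectors, to obtain $v_1,\ldots,v_{d_t}$.
\STATE For $a=1,\ldots,d_t$ in turn, sort each current block by the entries of $v_a$, breaking ties by index. Cut it into $s_t=\lceil100rd_t/\sigma^2\rceil$ consecutive parts whose sizes differ by at most one. Call the final partition $\cP_{t+1}$.
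\STATE Set $E_{t+1}=\sum_j\Pi_jV_t$, summing over the blocks of $\cP_{t+1}$.
\ENDFOR
\STATE {\bf Output:} $\mathcal T=\max_{t<T}\widehat\Psi_t$ if $\|M\|_{\op}\le B$, and $\mathcal T=-\infty$ otherwise.
\end{algorithmic}
\end{algorithm}

We have $\dim V_t\le\dim E_t+rJ+rk|\mathcal K|$. By induction, the numbers of blocks and the bounds $d_t$ can be taken independent of $n$ and $\bm D$. This gives the running time in Theorem~\ref{thm:NP}.

Put $\Psi_t=\Psi_{\cP_t}(\bm D)$ if $\|M\|_{\op}\le B$, and $\Psi_t=-\infty$ otherwise. Since $f_C$ is $C$-Lipschitz, Lemma~\ref{lem:dual} and the choice of mesh give
\begin{equation}\label{eq:approx}
\max_{t<T}\Psi_t\le\mathcal T\le\max_{t<T}\Psi_t+\sigma .
\end{equation}
Both sides of \eqref{eq:NP} will be compared with
\[
\mathcal B_\tau=\sum_{t<T}\E_\Qb\min\big(e^{n\Psi_t},e^{n\tau}\big).
\]

\begin{proposition}\label{prop:upper}
Without any hardness assumption, for large $n$ and all $\tau$,
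\[
\Risk_\tau(\mathbf 1\{\mathcal T>\tau\})\le e^{O(\sigma)n}\,\mathcal B_\tau+e^{-Rn}.
\]
\end{proposition}

\section{Statistical analysis of the test}\label{sec:analysis}

\subsection{Invariance and flat rounds}

Write $\sO_t(\bm D)=\sO(\cP_t,E_t)$. These groups decrease in $t$, and $\sO_{t+1}$ fixes $V_t$ pointwise. They depend on the data, but we may still average over them.

\begin{lemma}\label{lem:average}
If $g\in\sO_t(\bm D)$, then $g\bm D$ and $\bm D$ have the same frames up to time $t$, and $V_t(g\bm D)=gV_t(\bm D)$. Moreover, for every measurable $f\ge0$,
\[
\E_\Qb f(\bm D)=\E_\Qb\,\E_{g\in\sO_t(\bm D)}f(g\bm D).
\]
\end{lemma}
\begin{proof}
For a fixed frame, the construction of $V_t$ commutes with the group of that frame. The next frame depends only on $\cP_t$ and the subspace $V_t$. An element of $\sO_t$ fixes $V_0,\ldots,V_{t-1}$, so the first claim follows by induction.

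The identity holds for $t=0$, since $\sO_0$ is deterministic. Assume it for $t$, and put $\bar f(\bm D)=\E_{g\in\sO_{t+1}(\bm D)}f(g\bm D)$. It suffices to show $\E_h\bar f(h\bm D)=\E_hf(h\bm D)$ for fixed $\bm D$ and Haar $h\in\sO_t(\bm D)$. Let $\sO'$ be the subgroup of $\sO_t(\bm D)$ that fixes $V_t(\bm D)$ pointwise, and let $h'$ be Haar in $\sO'$. By the first claim,
\[
\sO_{t+1}(hh'\bm D)=\sO_{t+1}(h\bm D)\subset h\sO'h^{-1}.
\]
Therefore
\[
\E_h\bar f(h\bm D)=\E_h\,\E_{g\in\sO_{t+1}(h\bm D)}\,\E_{h'}f\big(h(h^{-1}gh)h'\bm D\big)=\E_h\E_{h'}f(hh'\bm D)=\E_hf(h\bm D).\qedhere
\]
\end{proof}

Let $\bar{\bm X}_t$ be obtained by averaging the rows of $\bm X$ over each block of $\cP_t$. Call round $t$ \emph{flat} for $(\bm X,\bm D)$ if
\[
\|\Pi_{V_t}(\bm X-\bar{\bm X}_t)\|\le2\sigma\sqrt n .
\]
The next lemma is deterministic, so it also applies on exponentially rare inputs.

\begin{lemma}\label{lem:flat}
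For large $n$, every pair $(\bm X,\bm D)$ has a flat round $t<T$.
\end{lemma}
\begin{proof}
The increments $\bar{\bm X}_{t+1}-\bar{\bm X}_t$ are orthogonal and $\|\bm X\|^2\le rn$. Hence one of them has norm at most $\sigma\sqrt n$. Fix this $t$ and write $s=s_t$.

Truncating the entries of $v_a$ at $\pm\sqrt{s/n}$ changes it by at most $\sqrt{n/s}$ in $\ell_1$. When a block of size $n'$ is cut according to $v_a$, its parts have size at most $2n'/s$. The oscillations of the truncated vector on these parts sum to at most $2\sqrt{s/n}$. Thus $v_a$ is within $\ell_1$-distance $5\sqrt{n/s}$ of a vector that is constant on the blocks of $\cP_{t+1}$.

Each column of $\bm X-\bar{\bm X}_{t+1}$ is orthogonal to such vectors and has entries in $[-2,2]$. So $\|\Pi_{V_t}(\bm X-\bar{\bm X}_{t+1})\|^2\le100rd_tn/s\le\sigma^2n$. The triangle inequality finishes the proof.
\end{proof}

The last tool is a bound on orbit integrals, proved in Appendix~\ref{app:C}.

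\begin{lemma}\label{lem:volume}
Fix $\eta\in(0,1]$. Consider a frame with $J$ and $\dim E$ bounded, or take $J=1$ and $E=\{0\}$. Let $S,\Lambda\in\mathfrak A_\cP$ with $0\prec S\preceq(r+1)\Id$ and $\|\Lambda\|_{\op}$ bounded, and let $\widetilde M\prec\Lambda$. Suppose that $\bm y\in\R^{n\times r}$ satisfies $\|\Pi_E\bm y\|^2\le\eta^2n$ and $\|\bm y^\top\Pi_j\bm y/n_j-S_j\|_{\op}\le\eta^2$ for all $j$. Then, uniformly,
\[
\log\E_ge^{\frac12\langle g\bm y,\widetilde Mg\bm y\rangle}\le\tfrac12\big\{\langle\Lambda,S\rangle-nr-\log\det(\Lambda-\widetilde M)-\log\det S\big\}+O(\eta\|\widetilde M\|_{\op})n+o(n).
\]
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:upper}}

By \eqref{eq:approx}, $e^{n\tau}\Qb(\mathcal T>\tau)\le e^{\sigma n}\mathcal B_\tau$. For the other error, let
\[
\mathcal H_t=\{\|M\|_{\op}\le B\}\cap\mathcal G_{\cP_t}\cap\{\Psi_t\le\tau\}.
\]
Lemmas~\ref{lem:edge} and~\ref{lem:flat} and the choice of $R'$ give
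\begin{equation}\label{eq:miss}
\Pb(\mathcal T\le\tau)\le e^{-Rn}+\sum_{t<T}\Pb(\mathcal H_t,\ t\text{ is flat}).
\end{equation}
The event $\mathcal H_t$ is invariant under $\sO_t$. By Lemma~\ref{lem:average}, the $t$-th summand equals
\begin{equation}\label{eq:summand}
\E_\Qb\Big[\mathbf 1_{\mathcal H_t}\sum_{\bm X}\pi^{\otimes n}(\bm X)Z(\bm X)\Big],\qquad Z(\bm X)=\E_g\big[\cL(\bm X;g\bm D)\,\mathbf 1\{\|\Pi_{V_t}g^{-1}\bm y\|\le2\sigma\sqrt n\}\big],
\end{equation}
where $\bm y=\bm X-\bar{\bm X}_t$ and $V_t=V_t(\bm D)$.

Fix $\bm D\in\mathcal H_t$ and $\bm X$ with $Z(\bm X)>0$. Then $\|\Pi_{E_t}\bm y\|\le2\sigma\sqrt n$, because $E_t\subset V_t$ is fixed by $\sO_t$. Let $\hat\nu_j$ be the empirical law of the rows of $\bm X$ in $I_j$, and let $\nu_j\in\mathfrak N$ approximate it. For this profile,
\[
\|\bar{\bm X}_t-\bm m\|=O(\sigma^2)\sqrt n,\qquad\|\bm y^\top\Pi_j\bm y/n_j-S_j\|_{\op}=O(\sigma^2),\qquad|c(\nu_{\bm X})-c(\bar\nu)|=O(\sigma^2).
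\]

Take $\Lambda$ and $\widetilde M$ from Lemma~\ref{lem:dual}. Since $2r/C<\delta_0$, the event $\mathcal G_{\cP_t}$ gives $\lambda_k(M-\Lambda)\le\sigma$. Let $\Lambda'\in\mathcal K$ be closest to $\Lambda$. Then $\lambda_k(M-\Lambda')\le2\sigma$ and $\lambda_1(M-\Lambda')\le3B+1$. Write $A_+=\frac12(A+(A^2)^{1/2})$. The square-root inequality and the choice of mesh then give $\|(M-\Lambda)_+-(M-\Lambda')_+\|_{\op}\le\sigma$. Using $C^{-1}\le\sigma$ and $U_{\Lambda'}\subset V_t\otimes\R^r$, we obtain
\[
M\preceq\widetilde M+4\sigma\Id+(3B+1)\Pi_{V_t}.
\]
Also $g^{-1}\bm X=\bar{\bm X}_t+g^{-1}\bm y$, and the columns of $M\bar{\bm X}_t$ lie in $V_t$. On the event in the definition of $Z(\bm X)$, it follows that
\[
\langle g^{-1}\bm X,Mg^{-1}\bm X\rangle\le\langle\bm m,M\bm m\rangle+\langle g^{-1}\bm y,\widetilde Mg^{-1}\bm y\rangle+O(\sigma)n .
\]
Now drop the indicator, and apply Lemma~\ref{lem:volume} with $\eta=O(\sigma)$ followed by \eqref{eq:value}. This gives
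\[
\log Z(\bm X)\le\tfrac12\langle\bm m,M\bm m\rangle+n\Gamma_{\cP_t}(M,S)-nc(\bar\nu)+O(\sigma)n\le n\Psi_t+\sum_jn_j\KL(\hat\nu_j\|\pi)+O(\sigma)n .
\]
There are polynomially many tuples $(\hat\nu_j)_j$. Each has $\pi^{\otimes n}$-probability at most $\exp\{-\sum_jn_j\KL(\hat\nu_j\|\pi)\}$. So \eqref{eq:summand} is at most $e^{O(\sigma)n}\E_\Qb[e^{n\Psi_t}\mathbf 1\{\Psi_t\le\tau\}]$. Summing in \eqref{eq:miss} proves the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:NP}}

Let $\cA$ be efficient. Apply Proposition~\ref{prop:lower} to $\bm D$ and its own frame $(\cP_t,E_t)$, and multiply \eqref{eq:orbit} by $\min(e^{n\Psi_t},e^{n\tau})$. This yields
\[
e^{n\tau}\,\E_g\cA(g\bm D)+e^{O(\sigma)n}\,\E_g\big[(1-\cA(g\bm D))\cL(g\bm D)\big]\ge c_0\min\big(e^{n\Psi_t},e^{n\tau}\big).
\]
The inequality is trivial when $\|M\|_{\op}>B$. Integrate it under $\Qb$ using Lemma~\ref{lem:average}, and sum over $t<T$. For large $n$ we get $\mathcal B_\tau\le e^{O(\sigma)n}\Risk_\tau(\cA)$ for all $\tau$. The constant in $O(\sigma)$ was fixed before $\sigma$, so Proposition~\ref{prop:upper} gives \eqref{eq:NP} once $\sigma$ is small. The statement about exponents is the case $\tau=\alpha-\beta$. \qed

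\section{The ends of the tradeoff curve}\label{sec:gap}

Throughout this section $\pi$ satisfies the assumptions of Theorem~\ref{thm:gap}. Then $c(\nu)=c_*+o(1)$ for every $\nu$, where $c_*=\frac1{2\gamma}\log(1+\mu)+\frac14\sum_\ell\theta_\ell^2$.

Under $\Qb$, the matrix $M$ converges strongly to $\mathfrak a=\diag(a_0,\ldots,a_L)$; see Theorem~\ref{thm:strong}. The $a_\ell$ are free, with $R$-transforms
\[
\mathsf r_0(y)=\frac b{\gamma(1-by)},\qquad\mathsf r_\ell(y)=\theta_\ell^2y\quad(\ell\ge1).
\]
Let $\mathsf E$ apply the tracial state to each entry of an $r\times r$ matrix over this algebra, and put $\Tr=\tr\circ\,\mathsf E$. For $\Sigma\succeq0$ define
\begin{gather}
\Gamma_\infty(\Sigma)=\frac12\inf_{\Lambda\succ\Sigma^{1/2}\mathfrak a\Sigma^{1/2}}\big\{\tr\Lambda-r-\Tr\log(\Lambda-\Sigma^{1/2}\mathfrak a\Sigma^{1/2})\big\},\notag\\
\bar\beta=\min_\nu\mathcal I(\nu),\qquad\mathcal I(\nu)=\KL(\nu\|\pi)+c_*-\Gamma_\infty(\Sigma_\nu).\label{eq:betabar}
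\end{gather}
Here $\Lambda$ ranges over symmetric $r\times r$ matrices, $\succ$ includes invertibility of the difference, and $\nu$ ranges over laws on the support of $\pi$.

Shifting $\Lambda$ by multiples of $\Id$ shows that $\Gamma_\infty$ is a locally Lipschitz function of $\Sigma^{1/2}$. So the minimum is attained. Every minimizer is sign-symmetric, by strict convexity of $\KL$. For $\Sigma\succ0$, a change of variables gives
\begin{equation}\label{eq:Ginf}
2\Gamma_\infty(\Sigma)=\inf_{\Lambda\succ\mathfrak a}\big\{\langle\Lambda,\Sigma\rangle-\Tr\log(\Lambda-\mathfrak a)\big\}-\log\det\Sigma-r .
\end{equation}
In this section we take $B=\|\mathfrak a\|_{\op}+1$.

\subsection{Proof of Theorem~\ref{thm:gap}(1)}

For each $\nu$ in the grid $\mathfrak N$, choose $\Lambda_\nu\succ\mathfrak a$ that is optimal within $\sigma$ in \eqref{eq:Ginf} for $\Sigma_\nu+\sigma^2\Id$. Let the test accept the null when $\|M\|_{\op}\le B$ and, for all $\nu\in\mathfrak N$,
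\[
\Lambda_\nu\succ M,\qquad\tfrac1n\log\det(\Lambda_\nu-M)\ge\Tr\log(\Lambda_\nu-\mathfrak a)-\sigma .
\]
This test is efficient. Its acceptance region is $\sO(n)$-invariant and has $\Qb$-probability $1-o(1)$. On that region, apply Lemma~\ref{lem:volume} with $J=1$, $E=\{0\}$ and $\widetilde M=M$ to each $\bm X$, and sum over empirical laws. We get
\begin{equation}\label{eq:rotated}
\E_{g\in\sO(n)}\cL(g\bm D)\le e^{-n\bar\beta+O(\sigma)n}.
\end{equation}
Integrating under $\Qb$ gives the same bound on the miss probability. Hence $\beta_{\rm poly}\ge\bar\beta$.

For the converse, use the frame $(\cP_0,E_0)$ with the cap $C$ of Section~\ref{sec:alg}. Take $\mathfrak N=\{\nu\}$ for a minimizer $\nu$ of $\mathcal I$, so that $\bm m=0$. Let $\Lambda,\widetilde M$ be as in Lemma~\ref{lem:dual}, and put $\Lambda'=\Lambda+2\sigma\Id$. With $\Qb$-probability $1-o(1)$, the last part of Lemma~\ref{lem:edge} gives $\lambda_1(M-\Lambda)\le\sigma$. In that case
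\[
\Lambda'-M\succeq\sigma\Id,\qquad\Lambda-\widetilde M\preceq\Lambda'-M .
\]
Extreme eigenvalues and log-determinants are uniformly Lipschitz in $\Lambda'$ on this bounded set. Strong convergence therefore gives $\Lambda'\succ\mathfrak a$ and $\frac1n\log\det(\Lambda'-M)=\Tr\log(\Lambda'-\mathfrak a)+o(1)$, with probability $1-o(1)$. By \eqref{eq:value} and \eqref{eq:Ginf}, we then have $\Psi_{\cP_0}\ge-\bar\beta-O(\sigma)$.

Let $\cA$ be efficient with $\Qb(\cA=1)\to0$. By Markov's inequality, $\E_g\cA(g\bm D)\le c_0/2$ with $\Qb$-probability $1-o(1)$. Integrating \eqref{eq:orbit} over these events gives $\Pb(\cA=0)\ge e^{-n\bar\beta-O(\sigma)n}$. Let $\sigma\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:gap}(2)}

We first show that the main contribution to \eqref{eq:rotated} comes from labels with a large projection on a subspace of small dimension. We then show that a typical rotation of this subspace is a poor fit for Boolean labels.

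For $\Lambda\succ\mathfrak a$ put $\Xi(\Lambda)=\mathsf E(\Lambda-\mathfrak a)^{-1}$. Fix $\Sigma\succ0$. The objective in \eqref{eq:Ginf} extends to a coercive lower semicontinuous function on $\{\Lambda\succeq\mathfrak a\}$. It is strongly convex on bounded sets, because its Hessian in direction $\Delta$ is at least $\|\Lambda-\mathfrak a\|_{\op}^{-2}\|\Delta\|^2$. So it has a unique minimizer $\Lambda_\Sigma$, and convex duality gives
\begin{equation}\label{eq:grad}
\nabla\Gamma_\infty(\Sigma)=\tfrac12(\Lambda_\Sigma-\Sigma^{-1}).
\end{equation}
For $\Delta\succ0$ and $t\Delta\preceq s\Id$, minimality and the monotonicity of $\Xi$ give
\[
t\langle\Sigma,\Delta\rangle\ge\int_0^t\langle\Xi(\Lambda_\Sigma+t'\Delta),\Delta\rangle\,dt'\ge t\langle\Xi(\Lambda_\Sigma+s\Id),\Delta\rangle .
\]
Hence $\Xi_\Sigma:=\lim_{s\downarrow0}\Xi(\Lambda_\Sigma+s\Id)$ exists and satisfies $\Xi_\Sigma\preceq\Sigma$.

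\begin{lemma}\label{lem:condense}
Suppose $\lambda_{\max}(\mathbf P)>1$, and let $\nu$ minimize $\mathcal I$. Then $\Sigma=\Sigma_\nu$ is nonsingular and $\kappa:=r-\tr\Xi_\Sigma>0$.
\end{lemma}
\begin{proof}
For any $\Sigma'\succ0$ and $s>0$ we have $\Sigma'\succeq\Xi(\Lambda_{\Sigma'}+s\Id)\succeq(\Lambda_{\Sigma'}+(s+B)\Id)^{-1}$. Thus $\nabla\Gamma_\infty\succeq-\frac B2\Id$ by \eqref{eq:grad}. Together with the Lipschitz bound in $\Sigma^{1/2}$, this gives
\[
\Gamma_\infty((1-t)\Sigma+t\Sigma_\pi)\ge\Gamma_\infty((1-t)\Sigma)-O(t)\ge\Gamma_\infty(\Sigma)-O(t).
\]
If $\nu$ missed a point of the support of $\pi$, then passing to $(1-t)\nu+t\pi$ would lower $\KL$ by order $t\log(1/t)$, and so would lower $\mathcal I$. Hence $\nu$ and $\pi$ have the same support, and $\Sigma\succ0$.

Mixed free cumulants of the $a_\ell$ vanish. The matrix-valued $R$-transform identity \cite[Chapter 9]{MS17} therefore reads
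\begin{equation}\label{eq:dyson}
\Lambda=\Xi^{-1}+\diag\big(\mathsf r_\ell(\Xi_{\ell\ell})\big)_\ell,\qquad\Xi=\Xi(\Lambda).
\end{equation}
It holds for large $\Lambda$. After clearing the denominator of $\mathsf r_0$, it extends by analyticity to the convex set $\{\Lambda\succ\mathfrak a\}$. The derivative of $\Xi$ is $\Delta\mapsto-\mathsf E[(\Lambda-\mathfrak a)^{-1}\Delta(\Lambda-\mathfrak a)^{-1}]$, which is negative definite on symmetric matrices. So is its inverse, which can be read from \eqref{eq:dyson}. Thus, for all symmetric $\Delta$,
\begin{equation}\label{eq:stable}
\sum_\ell\mathsf r_\ell'(\Xi_{\ell\ell})\Delta_{\ell\ell}^2\le\tr(\Xi^{-1}\Delta\,\Xi^{-1}\Delta).
\end{equation}

Suppose $\kappa=0$. Since $\tr\Sigma=r$, this means $\Xi_\Sigma=\Sigma$. By \eqref{eq:dyson} and \eqref{eq:grad}, the matrix $\nabla\Gamma_\infty(\Sigma)$ is then diagonal. Every $\Sigma_{\nu'}$ has unit diagonal, so the interior minimizer $\nu$ is a critical point of $\KL(\cdot\|\pi)$. Hence $\nu=\pi$.

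Now pass to the limit $\Xi=\Sigma_\pi$ in \eqref{eq:stable}, and take $\Delta=\Sigma_\pi\diag(v)\Sigma_\pi$. With $V=\Sigma_\pi\odot\Sigma_\pi\succ0$, we get
\[
v^\top V\diag\big(\mathsf r_\ell'(1)\big)_\ell Vv\le v^\top Vv\qquad\text{for all }v .
\]
Since $\mathsf r_0'(1)=\mu^2/\gamma$ and $\mathsf r_\ell'(1)=\theta_\ell^2$, this says that $\lambda_{\max}(\mathbf P)\le1$, a contradiction.
\end{proof}

We will find $c'>0$ with $\Qb(\cL\le e^{-n(\bar\beta+c')})\to1$. The test that accepts the null on this event then has vanishing level and miss probability at most $e^{-n(\bar\beta+c')}$, as required.

Split the sum defining $\cL$ according to $\nu_{\bm X}$. Terms with $\nu_{\bm X}$ outside a neighborhood of the set of minimizers are handled by the proof of \eqref{eq:rotated} and Markov's inequality. By compactness, it remains to treat the part $\cL_\nu$ coming from a small enough neighborhood of one minimizer $\nu$. Since $g\bm D$ has law $\Qb$, we may fix a $\Qb$-typical $\bm D$ and bound $\cL_\nu(g\bm D)$ for Haar $g\in\sO(n)$.

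Let $\Sigma$ and $\kappa$ be as in Lemma~\ref{lem:condense}. Let $\varrho$ be the spectral measure of $\Lambda_\Sigma-\mathfrak a$ under $\Tr$. Then $\int y^{-1}d\varrho=r-\kappa$, so $\varrho$ has no atom at $0$. Fix a small $s>0$ such that $2s$ is not an atom. Let $U$ be spanned by the eigenvectors of $\Lambda_\Sigma-M$ with eigenvalue at most $2s$. We can make $\dim U/n$ as small as we wish by decreasing $s$.

\medskip\noindent{\bf Part 1: terms with $\|\Pi_Ug^{-1}\bm X\|^2\le\kappa n/4$.} Put $\widetilde M=M-2s\Pi_U$ and $\Lambda=\Lambda_\Sigma-s\Id$. For typical $\bm D$ we have $\Lambda-\widetilde M\succeq\frac s2\Id$. By dominated convergence, as $s\downarrow0$,
\[
\Tr\log(\Lambda_\Sigma-\mathfrak a)-\lim_n\tfrac1n\log\det(\Lambda-\widetilde M)\le-\int_{y>2s}\log(1-s/y)\,d\varrho=s(r-\kappa)+o(s).
\]
Also $\langle\Lambda,\Sigma\rangle=\langle\Lambda_\Sigma,\Sigma\rangle-sr$. On the terms under consideration, replacing $M$ by $\widetilde M$ costs a factor of at most $e^{s\kappa n/4}$. Lemma~\ref{lem:volume} with $S=\Sigma$ therefore bounds the expected contribution of $\bm X$ by
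\[
\pi^{\otimes n}(\bm X)\exp\big\{n\big(\Gamma_\infty(\Sigma)-c_*-s\kappa/5+O(\eta)\big)\big\},
\]
provided that $s$ is small and $\|\Sigma_{\nu_{\bm X}}-\Sigma\|_{\op}\le\eta^2$. Once $s$ is fixed, choose the neighborhood of $\nu$ small enough. The expected total is then at most $e^{-n(\bar\beta+s\kappa/10)}$.

\medskip\noindent{\bf Part 2: the remaining terms.} Let $\mathcal V$ be a $\frac12$-net of the unit sphere in the span of the columns of elements of $U$, with $|\mathcal V|\le5^{r\dim U}$. For each remaining term, some $v\in\mathcal V$ has a projection of length at least $\kappa'=\sqrt{\kappa/(16r)}$ on the column span of $g^{-1}\bm X$.

For a unit vector $v$, let $\omega(v)$ be the Wasserstein-$1$ distance between $\mathcal N(0,1)$ and the empirical law of the entries of $\sqrt n\,v$. This function is $1$-Lipschitz. Let $3c_1$ be the infimum of the Wasserstein-$1$ distance between $\mathcal N(0,1)$ and the law of $\zeta+\sqrt{1-t^2}Z$. Here $t\in[\kappa',1]$, the variable $\zeta$ has at most $2^r$ values and $\E\zeta^2\le1$, and $Z$ is an independent standard Gaussian. We have $c_1>0$. Otherwise, a weak limit of such $\zeta$ would be finitely supported and have the characteristic function of $\mathcal N(0,t^2)$ for some $t\ge\kappa'$.

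Condition on $g^{-1}\bm X$, and suppose the projection of $v$ on its column span has length $t\ge\kappa'$. Then
\[
gv=\bm X\alpha+\sqrt{1-t^2}\,v',
\]
where $\alpha\in\R^r$ is fixed, $\|\bm X\alpha\|=t$, and $v'$ is a uniform unit vector orthogonal to the columns of $\bm X$. The vector $\bm X\alpha$ takes at most $2^r$ values. The vector $\sqrt n\,v'$ can be coupled to a standard Gaussian vector with expected distance $O(1)$. So the conditional mean of $\omega(gv)$ is at least $3c_1-o(1)$. Its unconditional mean is $o(1)$. Concentration on the sphere gives $c_2>0$, depending only on $\kappa$ and $r$, such that
\[
\Pr\big(\omega(gv)>c_1\big)\le e^{-c_2n},\qquad\Pr\big(\omega(gv)\le c_1\mid g^{-1}\bm X\big)\le e^{-c_2n}\ \text{ when }t\ge\kappa'.
\]

Choose $s$ so small that $|\mathcal V|\le e^{c_2n/2}$. Then the event $\{\omega(gv)\le c_1\text{ for all }v\in\mathcal V\}$ has probability $1-o(1)$. For fixed $\bm X$, the weight $\cL(\bm X;g\bm D)$ is a function of $g^{-1}\bm X$. Hence the expected contribution of the remaining terms on this event is at most $e^{-c_2n/2}\E_g\cL(g\bm D)$. By \eqref{eq:rotated} with $\sigma$ small, this is at most $e^{-n(\bar\beta+c_2/4)}$.

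Markov's inequality, applied to both parts, completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:gap}(3)}

Here $\Sigma=1$ and $\mathfrak a$ is semicircular on $[-2\theta,2\theta]$. We have $\Xi(\Lambda)\le1/\theta<1$, so the infimum in \eqref{eq:Ginf} is attained in the limit $\Lambda\downarrow2\theta$. There $\Tr\log(2\theta-\mathfrak a)=\log\theta+\frac12$, which gives the formula for $\bar\beta$.

For the false-alarm exponent we use two published results about the model of strength $\sqrt t$. First, $n^{-2}\E\|\E[\bm x\bm x^\top\mid\bm G]\|^2\to q(t)^2$ \cite{DAM17}. By the I-MMSE identity,
\[
\tfrac1n\KL(\Pb\|\Qb)\to\alpha_*:=\tfrac14\int_0^{\theta^2}q(t)^2\,dt .
\]
Data processing then gives $\alpha_{\rm stat}\le\alpha_*$. Second, for $t>1$, approximate message passing with spectral initialization finds a vector whose squared cosine with $\bm x$ is, with probability $1-o(1)$, as close to $q(t)$ as desired \cite{MV21}.

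We iterate the data-splitting idea of \cite{DHSS25,GHL26}. Let $\bm G(t)$, $0\le t\le\theta^2$, be a GOE Brownian bridge from $0$ to $\theta\bm G_1$, generated by the test. Under $\Qb$ it is a GOE Brownian motion. Under $\Pb$ it has drift $\bm x\bm x^\top/n$. Divide $[0,\theta^2]$ into steps of a fixed length $\Delta$, with endpoints $t_i$. Compute the estimate $\hat{\bm x}_i$ from $\bm G(t_i)/\sqrt{t_i}$, scaled so that $\|\hat{\bm x}_i\|^2=nq(t_i)$, and take $\hat{\bm x}_i=0$ if $t_i\le1$. Put
\[
\mathcal S=\sum_i\Big\{\tfrac12\hat{\bm x}_i^\top\big(\bm G(t_{i+1})-\bm G(t_i)\big)\hat{\bm x}_i-\tfrac14n\Delta\,q(t_i)^2\Big\}.
\]
Successive conditioning gives $\E_\Qb e^{\mathcal S}=1$, so $\Qb(\mathcal S>n\alpha)\le e^{-n\alpha}$. Under $\Pb$, the noise in $\mathcal S$ has variance $O(n)$. The drift makes $\mathcal S/n$ as close as desired to $\frac14\sum_i\Delta\,q(t_i)^2$, with probability $1-o(1)$. Taking $\Delta$ small shows that every $\alpha<\alpha_*$ is attained efficiently. \qed

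\appendix

\section{Supplementary proofs in Section~\ref{sec:lower}}\label{app:A}

\subsection{Proof of Lemma~\ref{lem:match}}

Condition on $u$. The alternative has the same covariance as the null, and $K$ is feasible. Hence both $\E A_j^\top A_j$ and $\E A_j'^\top A_j'$ are within $O(Cd)$ of $n_j\,\Id_N\otimes S_j$ in operator norm.

Fix a unit vector $v\in\R^{rN}$. The vector $A_j'v$ is centered Gaussian with covariance at most $C\Id$. The vector $A_jv$ is a projection of a vector with independent, centered, $O(1)$-subgaussian entries. By the Hanson--Wright inequality \cite{RV13}, each squared norm is within $O(C\sqrt\delta)n$ of its mean, except with probability $2e^{-3rN}$. A union bound over a $\frac14$-net of size $9^{rN}$ gives
\[
\|A_j^\top A_j-A_j'^\top A_j'\|_{\op}=O(C\sqrt\delta)\,n\qquad\text{for all }j,
\]
with probability $1-o(1)$.

We have $\Pi_{F_j}(\bm a-g\bm w)=(A_j-gA_j')(u\otimes\Id_r)$. By \eqref{eq:polar}, it follows that $\|\Pi_{E^\perp}(\bm a-g\bm w)\|^2=O(JC\sqrt\delta)n$. Finally, $\Pi_E(\bm a-g\bm w)=\Pi_E(\bm a-\bm w)$ has expected squared norm $O(Cd)$. Taking $\delta$ small proves the lemma. \qed

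\section{Supplementary proofs in Section~\ref{sec:alg}}\label{app:B}

\subsection{Proof of Lemma~\ref{lem:dual}}

The matrix $S$ is feasible and satisfies $S\prec C\Id$. So Lagrange duality gives \eqref{eq:dual}, and the minimum is attained. At a minimizer $\Lambda$, the optimal $K$ maximizes $\log\det K-\langle\Lambda-M,K\rangle$ over $0\prec K\preceq C\Id$. By Hadamard's inequality, $K$ is diagonal in an eigenbasis of $\Lambda-M$, and $K^{-1}=\max(\Lambda-M,C^{-1})$. This is the stated formula for $K^{-1}$. Each nonnegative eigenvalue of $M-\Lambda$ contributes $C$ to $\tr K=\tr S\le2rn$, which bounds their number. Moreover,
\[
\langle\Lambda,S\rangle-nr=\langle\Lambda-K^{-1},K\rangle=\langle\widetilde M,K\rangle\le\langle M,K\rangle,
\]
which proves \eqref{eq:value}.

It remains to bound $\Lambda$ and $\widetilde M$. Let $\Lambda_jv=av$ with $\|v\|=1$. For a unit vector $w\in\R^{I_j}\otimes v$ we have $\|(\Lambda-M-a)w\|\le B$. So the spectral measure of $\Lambda-M$ at $w$ gives mass at least $\frac34$ to $[a-2B,a+2B]$. If $a<-2B$, then $\langle w,Kw\rangle\ge\frac34C>r+1$ for all such $w$. Averaging over an orthonormal basis contradicts $v^\top S_jv\le r+1$. Hence $\Lambda\succeq-2B\Id$, and so $\|\widetilde M\|_{\op}\le4B+1$.

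Finally, take the trace of $\Lambda K=\Id+\widetilde MK$ against $\Pi_j\otimes vv^\top$. This gives $a\,n_j\,v^\top S_jv\le n+2rn(4B+1)$. Since $n_j\ge n/(2J)$ and $S_j\succeq\sigma^2\Id$, we conclude that $a\le H$. \qed

\subsection{Proof of Lemma~\ref{lem:edge}}

We use strong asymptotic freeness in the following form. The statement for GOE and deterministic matrices is in \cite{FSW21}. For the passage to matrix coefficients, see \cite{Mal12}.

\begin{thm}\label{thm:strong}
Consider finitely many independent GOE matrices, and the coordinate projections of a partition whose relative block sizes have positive limits. Fix a self-adjoint polynomial in these matrices with $r\times r$ matrix coefficients. Its empirical spectral law and its operator norm converge in probability to those of the same polynomial in free semicircular elements and projections free from them, in an algebra with a faithful trace.
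\end{thm}

The matrices $\bm Z/\sqrt n$ and $\bm W_\ell$ are rescaled corners of independent GOE matrices of size $n+p$. Fix $(\Lambda_j)_j$ and a deterministic sequence of partitions. After adding a multiple of the identity, Theorem~\ref{thm:strong} shows that $\lambda_1(M-\Lambda)$ converges in probability to the right endpoint $e$ of the limiting spectral law. Let $f$ vanish below $e-\sigma/4$, equal $1$ above $e-\sigma/8$, and be linear in between. Then $\frac1n\tr f(M-\Lambda)$ converges to a positive constant, which we call $3\delta_0$.

On the set $\{\|M\|_{\op}\le B\}$, the map from the underlying standard Gaussian variables to $M$ is $O(n^{-1/2})$-Lipschitz in Frobenius norm. By the Hoffman--Wielandt inequality, the functions
\[
\frac1k\sum_{i\le k}\lambda_i(M-\Lambda)\qquad\text{and}\qquad\frac1n\tr f(M-\Lambda)
\]
have Lipschitz constants $O((kn)^{-1/2})$ and $O(1/(\sigma n))$ on this set. With probability $1-o(1)$, the first is at most $e+\sigma/8$ and the second is at least $2\delta_0$. Gaussian isoperimetry now gives
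\[
\Qb\Big(\|M\|_{\op}\le B,\ \ \lambda_k(M-\Lambda)>e+\tfrac\sigma4\ \text{ or }\ \lambda_{\lceil\delta_0n\rceil}(M-\Lambda)<e-\tfrac\sigma4\Big)\le e^{-c'\sigma^2kn}+e^{-c''n^2},
\]
where $c',c''>0$ do not depend on $k$.

Take a union bound over a finite $\sigma/4$-net of the tuples $(\Lambda_j)_j$, using the smallest $\delta_0$, and over the at most $J^n$ partitions. The estimate is uniform over partitions by permutation invariance. For $k$ large the total is at most $e^{-R'n}$. Weyl's inequality extends \eqref{eq:edge} from the net to all $\Lambda$. For $J=1$ there is only one partition, and the convergence of $\lambda_1$ gives the last claim. \qed

\section{Supplementary proofs in Section~\ref{sec:analysis}}\label{app:C}

\subsection{Proof of Lemma~\ref{lem:volume}}

Put $\phi(\bm w)=\log\E_g\exp\{\frac12\langle g\bm w,\widetilde Mg\bm w\rangle\}$. This function is invariant under the group. Since the group commutes with $\Lambda$,
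\begin{equation}\label{eq:gauss}
\int e^{\phi(\bm w)-\frac12\langle\bm w,\Lambda\bm w\rangle}\,d\bm w=(2\pi)^{nr/2}\det(\Lambda-\widetilde M)^{-1/2}.
\end{equation}
Let $\Omega$ be the set of $\bm w$ such that
\[
\|\Pi_E\bm w\|^2\le n^{2/3},\qquad\max_j\|\bm w^\top\Pi_j\bm w-n_jS_j\|_{\op}\le n^{2/3},\qquad\varphi_S(\bm w)\le e^{-h(S)+n^{2/3}}.
\]
It has $\mathcal N(0,S)$-measure $1-o(1)$, so its volume is at least $e^{h(S)-o(n)}$. On $\Omega$ we have $\langle\bm w,\Lambda\bm w\rangle=\langle\Lambda,S\rangle+o(n)$.

For $\bm w\in\Omega$, the Gram matrices of $\Pi_{F_j}\bm w$ and $\Pi_{F_j}\bm y$ differ by at most $\eta^2n_j+\|\Pi_j\Pi_E\bm y\|^2+o(n)$ in operator norm. These bounds sum to at most $2\eta^2n+o(n)$. Applying \eqref{eq:polar} in each $F_j$, we find a group element $g_0$ with $\|\bm w-g_0\bm y\|=O(\eta)\sqrt n$. Both vectors have norm $O(\sqrt n)$, so
\[
\phi(\bm w)\ge\phi(\bm y)-O(\eta\|\widetilde M\|_{\op})\,n .
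\]
Restricting the integral in \eqref{eq:gauss} to $\Omega$ and taking logarithms proves the lemma. \qed

\end{document}
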